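# Non-Commuting and Indefinite Gain Matrices in Attitude Stabilization Without Angular Velocity Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which gain matrices can be used in the velocity-free attitude controller of Benziane, Benallegue, Chitour and Tayebi, in which each measured vector drives a first order linear filter. Its stability proof needs positive definite damping gains that commute with the filter matrices. We show that commutation is necessary. For a non-flat body with distinct moments of inertia, two or three pairwise non-collinear vectors, and generic target and proportional gains, any nonzero commutator produces a trajectory whose spin rate grows linearly in time. Positivity is not necessary when three vectors are used, because every chord of $SO(3)$ is parallel to a tangent. We deduce necessary and sufficient conditions on symmetric gains in two cases: two vectors, and any number of vectors filtered with a common pole. Finally, after a small error $\varepsilon$ in positive definite commuting gains, almost every initial spin up to order $1/\varepsilon$ is still recovered, and this order cannot be improved in general.

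## I. Introduction

Stabilizing the attitude of a rigid body without gyroscopes is a long-standing problem. The usual approach replaces the angular velocity by the output of a passive auxiliary system (see, for instance, [3], [4]). Topology excludes global stabilization by continuous feedback [2], so the aim is almost global asymptotic stability.

A controller of this kind that uses vector measurements directly was introduced in [5]. In [1], its quaternion auxiliary system was replaced by linear filters on the measured vectors. Each vector then carries two tuning matrices, a damping gain $\Lambda_i$ and a filter matrix $A_i$. Later work added hybrid mechanisms for global convergence [6], [7] and treated networks of bodies [8].

The gain conditions in these works are sufficient ones. Converse results are known for linear systems that must remain stable against every passive environment [9]. They do not apply to one given body, and they cannot detect a failure far from the target. To our knowledge, the admissible gains of [1] have not been determined. The analysis in [1] uses the positivity of $\Lambda_i$ and its commutation with $A_i$, and we ask whether the closed loop needs either property.

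The answers are the following.

- **(a)** Positivity can be weakened to a condition on $3\times3$ matrices, which admits filters that are not passive (Theorem 1).
- **(b)** Commutation cannot be weakened. Under nondegeneracy assumptions on the body and the vectors, and for generic target and proportional gains, any nonzero commutator yields an unbounded trajectory. Under a sign condition and a non-resonance condition, an open set of trajectories is unbounded (Theorem 2).
- **(c)** For two vectors, or for a common filter pole, these results characterize the admissible symmetric gains (Theorem 3).
- **(d)** The spin rate that can be recovered after a small gain error $\varepsilon$ has worst-case order exactly $1/\varepsilon$ (Theorem 4).

It also follows that the gain prescription printed in [1] needs a correction when the target is not the identity (Remark 2).

Several tools are borrowed. The energy with memory is the classical one of viscoelasticity [10]. Averaging of fast rotations is developed in [11]. Passing from a formal series to a true solution follows the idea of [12], [13], and adding cross terms to make a Lyapunov function strict is standard [14]. The versions needed here are proved below.

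## II. Notations and Problem Formulation

### A. Notations

We write $S(x)y=x\times y$ and denote the canonical basis by $(e_1,e_2,e_3)$. The letters $c,C$ denote positive constants that may change from line to line. For a smooth function $f$ on $SO(3)$, set
$$\partial_jf(R)=\frac{d}{d\theta}f(Re^{\theta S(e_j)})\Big|_{\theta=0},\qquad \langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(Re^{\theta S(e_3)})\,d\theta .$$
Then $[\partial_1,\partial_2]=\partial_3$, $\langle\partial_3f\rangle=0$, and $\langle f\rangle$ depends only on $\ell=Re_3$.

We use two facts about periodic linear equations. The equation $\partial_3\phi=f$ has a smooth solution if $\langle f\rangle=0$. The equation $(\partial_3-N)\phi=f$ has one for every $f$ if the constant matrix $N$ has no eigenvalue in $i\mathbb Z$. In both cases the solution can be taken smooth in any parameters.

### B. Problem formulation

We take principal axes as the body frame, so that $J=\operatorname{diag}(J_1,J_2,J_3)$ and
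$$\dot R=RS(\omega),\qquad J\dot\omega=-S(\omega)J\omega+\tau. \tag{1}$$
The measurements are $b_i=R^Tr_i$, $1\le i\le n$, with constant $r_i\neq0$. Their desired values are $b_i^d=R_d^Tr_i$. The controller of [1] is
$$\dot{\hat b}_i=A_i(b_i-\hat b_i),\qquad \tau=z_\rho+\sum_iS(b_i)\Lambda_i\dot{\hat b}_i,\qquad z_\rho=\sum_i\rho_iS(b_i^d)b_i. \tag{2}$$

Stack the vectors into $b,\hat b\in\mathbb R^{3n}$ and the matrices $S(b_i)$ into $B(R)\in\mathbb R^{3n\times3}$. Put $\xi=b-\hat b$, $\Gamma=\operatorname{diag}(\Lambda_i)$, $A=\operatorname{diag}(A_i)$, $K_i=\Lambda_iA_i$ and $K=\Gamma A$. Then
$$\dot b=B\omega,\qquad \dot\xi=-A\xi+B\omega,\qquad\tau=z_\rho-B^TK\xi. \tag{3}$$
As in [1], define
$$M(R)=B^T\Gamma B,\qquad W_\rho=-\sum_i\rho_iS(r_i)^2.$$
We define $W_\beta$ by the same formula for any $\beta\in\mathbb R^n$.

The potential $U=\frac12\sum_i\rho_i|b_i-b_i^d|^2$ satisfies $\dot U=-z_\rho^T\omega$. The equilibria are given by $\xi=0$, $\omega=0$, $z_\rho=0$. The one with $R=R_d$ is called the *target*.

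### C. Assumptions

Assumption A1 holds throughout. The others are used only where stated.

- **A1.** The $\Lambda_i$ are symmetric, the $A_i$ are symmetric positive definite, the $\rho_i$ are positive, and $r_1,r_2$ are not collinear.
- **A2.** The moments $J_1,J_2,J_3$ are distinct, and each is smaller than the sum of the other two. The inequalities hold for every body that is not flat.
- **A3.** The matrices $r_ir_i^T$ are linearly independent. This holds for two or three pairwise non-collinear vectors.
- **(GEN)** The eigenvalues of $W_\rho$ are distinct.

By A1, $B$ is injective. Moreover $\hat b$ and $\tau$ are bounded along each trajectory, so trajectories exist for all $t\ge0$.

Hypothesis (GEN) comes from [1]. It fails only on a proper algebraic set, since the eigenvalues are distinct at $\rho=(1,\delta,0,\dots,0)$ for small $\delta>0$. In terms of the vector part $\bar q$ of the error quaternion, $U=2\bar q^TW_\rho\bar q$ [5]. Under (GEN), $U$ therefore has four critical points on $SO(3)$, all nondegenerate, and $R_d$ is its only local minimum.

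We study two properties of the gains $(\Lambda_i,A_i)$.

- They are **safe** for a given body if, for all $\rho$ and $R_d$, the target is Lyapunov stable and every trajectory is bounded for $t\geq0$.
- They are **stabilizing** if, for every positive definite $J$, every $R_d$ and every $\rho$ satisfying (GEN), the target is locally exponentially stable, every trajectory converges to an equilibrium, and almost every trajectory converges to the target.

## III. Handling Indefinite Gains and Fast Rotations

### A. Chords of the rotation group

The matrix $M$ records the gain $\Gamma$ only on the tangent vectors $B(R)u$. The filter compares present and past measurements, so it acts on chords. On $SO(3)$, every chord is also a tangent vector.

**Lemma 1.** *For all $R_1,R_2\in SO(3)$, there exist $R'\in SO(3)$ and $u\in\mathbb R^3$ such that $b(R_2)-b(R_1)=B(R')u$.*

*Proof.* Write $R_2=R_1e^{2\varphi S(v)}$ with $|v|=1$, and let $R'=R_1e^{\varphi S(v)}$. Rodrigues' formula gives $R_2^T-R_1^T=-2\sin\varphi\,S(v)R'^T$. Take $u=2\sin\varphi\,v$. ∎

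### B. Mean torque during a fast spin

We describe spins about $e_3$, which can be any principal axis with either orientation. Let $h=|J\omega|$, $\mu=J\omega/h$ and $y=(\mu_1,\mu_2)$, with $\mu$ close to $e_3$. Let $\Theta(y)$ be the smallest rotation taking $e_3$ to $\mu$, and put $P=R\Theta(y)$. The inertial angular momentum is $L=RJ\omega=h\ell$, where $\ell=Pe_3$.

Equation (1) gives $\dot L=R\tau$ and
$$\dot h=\mu^T\tau,\qquad \dot y=\frac h{J_3}\mu_3Ny+\frac Yh,\qquad \dot P=P\,S\Big(\frac h{J_3}\varpi(y)e_3+\frac\zeta h\Big), \tag{4}$$
where
$$Y=(\tau_1,\tau_2)^T-(\mu^T\tau)y,\qquad N=\begin{bmatrix}0&1-J_3/J_2\\J_3/J_1-1&0\end{bmatrix}.$$
Here $Y$ and $\zeta$ are smooth functions of $(P,y,\hat b)$, and both $\mu_3$ and $\varpi$ equal $1+O(|y|^2)$.

To obtain the last equation in (4), use $P^T\dot P=S(\Theta^T\omega)+\Theta^T\dot\Theta$. The part proportional to $h$ describes the torque-free motion. That motion keeps $Pe_3$ fixed, so this part is a rotation about $e_3$. Its rate is $\mu^T\omega+O(h|y|^2)=(h/J_3)(1+O(|y|^2))$.

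We have $N^2=-\nu^2I$, where
$$\nu^2=\frac{(J_3-J_1)(J_3-J_2)}{J_1J_2}.$$
Under A2, $0<\nu^2<1$ for the major and minor axes, and $\nu^2<0$ for the intermediate axis. In each case $N$ has no eigenvalue in $i\mathbb Z$.

The commutators enter through the quantities $k_i$, $\beta_i$ and $g$ defined by
$$\Lambda_iA_i-A_i\Lambda_i=2S(k_i),\qquad \beta_i=e_3^Tk_i,\qquad g(\ell)=\ell^TW_\beta\ell. \tag{5}$$

**Lemma 2.** *At $y=0$, and for every fixed value of $\hat b$,*
$$\langle\tau_3\rangle=g(\ell),\qquad\langle\operatorname{tr}D_yY\rangle=g(\ell)-\operatorname{tr}W_\beta. \tag{6}$$
*If moreover $\hat b=\langle b\rangle$, then the mean inertial torque $T=\langle R\tau\rangle$ is*
$$T(\ell)=\ell\times w+\sum_i\kappa_i(r_i^T\ell)\,\ell\times r_i+W_\beta\ell, \tag{7}$$
*where $w=\sum_i\rho_i(e_3^Tb_i^d)r_i$ and $\kappa_i=\frac12\big((K_i)_{11}+(K_i)_{22}\big)$.*

*Proof.* The skew part of $K_i$ is $S(k_i)$, and $\partial_jb_i=b_i\times e_j$. Hence $\tau_j=-\partial_j\mathcal U+\tau^c_j$, with
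$$\mathcal U=U+\sum_i\big(\tfrac12b_i^TK_ib_i-b_i^TK_i\hat b_i\big),\qquad \tau^c=\sum_i\big(|r_i|^2k_i-(k_i^Tb_i)b_i\big).$$
On the averaging circle, $e_3^Tb_i=r_i^T\ell$ is constant and $\langle b_i\rangle=(r_i^T\ell)e_3$. This gives the first identity in (6).

Since $R=P\big(I+S(y_2e_1-y_1e_2)\big)+O(|y|^2)$, at $y=0$ we have
$$\operatorname{tr}D_yY=\partial_1\tau_2-\partial_2\tau_1-2\tau_3.$$
Direct differentiation gives
$$\partial_1\tau_2-\partial_2\tau_1=-\partial_3\mathcal U+\sum_i\big(\beta_i|r_i|^2-3(k_i^Tb_i)(e_3^Tb_i)\big).$$
The mean of $\operatorname{tr}D_yY$ is therefore $-\sum_i\beta_i\big(|r_i|^2+(r_i^T\ell)^2\big)$, which equals $g-\operatorname{tr}W_\beta$.

For (7), the identity $\langle R\rangle=\ell e_3^T$ gives $\langle Rz_\rho\rangle=\ell\times w$. The remaining terms of $R\tau$ are $r_i\times RK_iR^T\big(r_i-(r_i^T\ell)\ell\big)$. On $\ell^\perp$, the matrix $\langle RK_iR^T\rangle$ acts as $\kappa_iI+\beta_iS(\ell)$, and (7) follows. ∎

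**Lemma 3.** *Assume A3, $\beta\ne0$, and $e_3^Tb_i^d\ne0$ for all $i$. For every $\rho$ outside a proper algebraic subset of $\mathbb R^n$, there are $\ell_*\in\mathbb S^2$ and $g_*\neq0$ such that $T(\ell_*)=g_*\ell_*$.*

*Proof.* The tangential part of $T$ vanishes somewhere on $\mathbb S^2$, by the hairy ball theorem. It is thus enough to show that $T$ generically has no zero.

Let $E$ be the span of the $r_i$, and let $X=\sum_i\beta_ir_ir_i^T$, which is nonzero by A3. We have $W_\beta=(\operatorname{tr}X)I-X$. If $g$ vanished on $E$, taking the trace on $E$ would give $\operatorname{tr}X=0$, and then $X=0$. Hence the set $\{g=0\}\subset\mathbb S^2$ has dimension at most one. If $E$ is a plane, this set meets $E$ in finitely many points.

Suppose that $T(\ell)=0$. Then $g(\ell)=\ell^TT(\ell)=0$, and (7) confines $w$ to a line parallel to $\ell$ and determined by $\ell$. This line meets $E$ at most once unless $\ell\in E$. The semialgebraic set of pairs $(\ell,w)\in\mathbb S^2\times E$ with $T(\ell)=0$ therefore has dimension less than $\dim E$, and so does its projection to $E$. Finally, $\rho\mapsto w$ is a linear map onto $E$. ∎

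### C. Construction of an accelerating trajectory

Ordinary averaging is valid on finite time intervals. The next lemma provides an exact solution on a half-line.

**Lemma 4.** *Assume A2, and let $T(\ell_*)=g_*\ell_*$ with $g_*>0$. Then (1)–(2) has a trajectory such that $L(t)/t\to g_*\ell_*$.*

*Proof.* **Scaling.** Near $\ell_*$, choose a smooth rotation $\Sigma(\ell)$ with $\Sigma(\ell)e_3=\ell$, and write $P=\Sigma(\ell)e^{\theta S(e_3)}$. By (4), $\dot\theta=h\varpi/J_3+\zeta_0/h$, with $\zeta_0$ smooth in $(P,y,\hat b)$.

Take $\theta$ as the independent variable, and set $\eta=\theta^{-1/2}$ and $x=\eta L$. Then $dt/d\theta=\eta\alpha$, where
$$\alpha=\big(|x|\varpi/J_3+\eta^2\zeta_0/|x|\big)^{-1}.$$
The vector $u=(x,\hat b,y)$ satisfies
$$x'=\eta^2F_1,\qquad \hat b'=\eta F_2,\qquad y'=\frac{\mu_3}{\varpi}Ny+\eta^2F_3, \tag{8}$$
with $F_1=\alpha R\tau-x/2$ and $F_2=\alpha A(b-\hat b)$. All three $F_j$ are smooth in $(u,\theta,\eta)$ and $2\pi$-periodic in $\theta$.

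Let $u_*=(\sqrt{2J_3g_*}\,\ell_*,\langle b\rangle(\ell_*),0)$. At $u=u_*$ and $\eta=0$, the factor $\alpha$ is a constant $\alpha_*>0$, and
$$\langle F_1\rangle=0,\qquad\langle F_2\rangle=0,\qquad D_{\hat b}F_2=-\alpha_*A. \tag{9}$$

**Approximate solutions.** Consider sums $u_*+\sum_{1\le i<j}\eta^iu_i$, where each $u_i$ is a polynomial in $s=\log\theta$ with smooth periodic coefficients. Below, $\partial_\theta$ and means are taken at fixed $s$. The residual of such a sum in (8) has an asymptotic expansion in powers of $\eta$, with coefficients of the same kind.

We arrange the following by induction on $j$:

- all residual coefficients of order less than $j$ vanish;
- the coefficient of order $j$ in the $\hat b$ equation has zero mean;
- the coefficients of orders $j$ and $j+1$ in the $x$ equation have zero mean.

For $j=1$ this follows from (9). Adding $\eta^ju_j$, with $u_j=(x_j,\hat b_{(j)},y_j)$, changes the three residuals by
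$$\eta^j\partial_\theta x_j+\eta^{j+2}\big[(\partial_s-\tfrac j2)x_j-DF_1u_j\big],\qquad \eta^j\partial_\theta\hat b_{(j)}-\eta^{j+1}DF_2u_j,\qquad \eta^j(\partial_\theta-N)y_j.$$
The omitted terms have orders at least $j+3$, $j+2$ and $j+1$ respectively. The derivatives $DF_1,DF_2$ are taken in $u$ at $(u_*,\theta,0)$.

Choose $y_j$ and the zero-mean parts of $x_j$ and $\hat b_{(j)}$ to cancel order $j$. Two means remain to be cancelled. The first is at order $j+1$ in the $\hat b$ equation. Since $A$ is invertible, cancelling it determines $\langle\hat b_{(j)}\rangle$ as a constant linear function of $\langle x_j\rangle$ plus a polynomial in $s$.

The second is at order $j+2$ in the $x$ equation. Cancelling it is then a linear differential equation in $s$ for $\langle x_j\rangle$, with constant coefficients and polynomial forcing. Such an equation always has a polynomial solution, which completes the induction. Note that the step $j=1$ adds nothing to $y$.

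**Exact solution.** Given an integer $m\ge1$, take a sum $\bar u$ whose residual is $O(\theta^{-m-2})$. Then $\bar u\to u_*$ and $\bar y=o(\eta)$. The difference $v=u-\bar u=(v_1,v_2,v_3)$ must solve
$$v_1'=f_1,\qquad v_2'=-\eta\alpha_*Av_2+f_2,\qquad v_3'=Nv_3+f_3,$$
where $f_j(\theta,0)=O(\theta^{-m-2})$.

For $v=O(\theta^{-m})$ and $\theta\geq\theta_0$, the maps $f_1,f_3$ have Lipschitz constant $C/\theta$ in $v$. The map $f_2$ has Lipschitz constant $C\eta$ in $(v_1,v_3)$ and $o(\eta)$ in $v_2$. Here $C$ is independent of $m$, provided that $\theta_0$ is large in terms of $m$.

Apply variation of constants. Integrate from $\theta_0$ for $v_2$ and for the stable component of $v_3$, if there is one. Integrate from $+\infty$ for all other components. In the norm $\|v\|=\sup_{\theta\ge\theta_0}\theta^m|v|$, and for large $\theta_0$, the resulting linear operators satisfy
$$\|v_1\|+\|v_3\|\le\frac Cm\big(\|\theta f_1\|+\|\theta f_3\|\big),\qquad\|v_2\|\le C\|f_2/\eta\|.$$
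Indeed, the integrals from $+\infty$ have bounded kernels. In the integrals from $\theta_0$, the decay rate dominates the growth rate $m/\theta$ of the weight.

In the norm $\|v_1\|+\delta\|v_2\|+\|v_3\|$, the fixed point map thus has Lipschitz constant at most $C\delta+C/(m\delta)+o(1)$ as $\theta_0\to\infty$. It sends $0$ to a point of norm $o(1)$. Choose $\delta$ small, then $m$ large, then $\theta_0$ large. The map is then a contraction of the unit ball.

Its fixed point gives a solution with $u\to u_*$. Hence $t\sim2\alpha_*\sqrt\theta$, and $L/t\to x_*/(2\alpha_*)=g_*\ell_*$. ∎

## IV. Stability Analysis

We first give a sufficient condition on the gains, then a necessary one, and then combine them. For commuting gains and $\sigma\ge0$, define
$$M_\sigma(R)=B^T\Gamma A^3e^{-\sigma A}B.$$
This matrix is positive definite whenever $\Gamma$ is. If $A=aI$, it is a positive multiple of $M(R)$.

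**Theorem 1.** *Suppose that $\Lambda_i$ commutes with $A_i$ for every $i$. The $\Lambda_i$ may be indefinite.*

1. *If $M_\sigma(R)\ge0$ for all $\sigma\geq0$ and all $R$, the gains are safe for every body.*
2. *If $M_\sigma(R)>0$ for all $\sigma\geq0$ and all $R$, the gains are stabilizing.*

*Proof.* We begin with Item 1. Extend $b$ by $b(t)=b(0)$ for $t<0$. Put $\Delta(t,\sigma)=b(t)-b(t-\sigma)$ and $G(\sigma)=KAe^{-\sigma A}$, which is symmetric. Solving the filter equation gives
$$\xi(t)=e^{-tA}\xi(0)+\int_0^\infty Ae^{-\sigma A}\Delta(t,\sigma)\,d\sigma. \tag{10}$$
Consider
$$\mathcal E=\tfrac12\omega^TJ\omega+U+\tfrac12\int_0^\infty\Delta^TG(\sigma)\Delta\,d\sigma .$$
By Lemma 1, each chord has the form $\Delta=B(R')u$. Therefore
$$-\Delta^TG'(\sigma)\Delta=u^TM_\sigma(R')u\ge0,\qquad \Delta^TG(\sigma)\Delta=\int_\sigma^\infty u^TM_{\sigma'}(R')u\,d\sigma'\ge0 .$$
In particular, $\mathcal E\ge\frac12\omega^TJ\omega+U$.

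We have $\partial_t\Delta=\dot b(t)-\partial_\sigma\Delta$ and $\Delta(t,0)=0$. Integration by parts, together with (3) and (10), yields
$$\dot{\mathcal E}=-\omega^TB^TKe^{-tA}\xi(0)+\tfrac12\int_0^\infty\Delta^TG'(\sigma)\Delta\,d\sigma. \tag{11}$$
Thus $\dot{\mathcal E}\le Ce^{-ct}|\xi(0)|\sqrt{\mathcal E}$, and so $\sqrt{\mathcal E(t)}\le\sqrt{\mathcal E(0)}+C|\xi(0)|$. The memory term of $\mathcal E$ vanishes at $t=0$. This bound and (10) prove both boundedness and Lyapunov stability.

For Item 2, compactness bounds the last term of (11) above by $-c\int_0^1|\Delta|^2d\sigma$. The function $t\mapsto\int_0^1|\Delta|^2d\sigma$ is therefore integrable. It is also Lipschitz, so it tends to zero.

Along any complete trajectory in the limit set, $b$ is then constant, and hence $\omega=0$. Since $\xi$ solves $\dot\xi=-A\xi$ and is bounded on $\mathbb R$, it vanishes, and then $z_\rho=0$. The limit set is connected, so it is one of the four equilibria.

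Let $H$ be the Hessian of $U$ at an equilibrium. The linearized system there is
$$J\ddot x+Hx+B^TK\xi=0,\qquad\dot\xi=-A\xi+B\dot x.$$
A number $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue exactly when
$$Z(s)=s^2J+H+sB^TK(sI+A)^{-1}B \tag{12}$$
is singular. The matrix $Z(0)=H$ is invertible. For $l>0$, the matrix $Z(il)$ is complex symmetric, and
$$\operatorname{Im}Z(il)=l\,B^TKA(A^2+l^2I)^{-1}B=\frac1l\int_0^\infty(1-\cos l\sigma)M_\sigma\,d\sigma>0.$$
So $Z(il)$ is invertible, and all four equilibria are hyperbolic.

At an undesired equilibrium, $Z(0)$ has a negative eigenvalue, while $Z(s)>0$ for large real $s$. Hence the linearization has a positive eigenvalue, and the stable manifold has measure zero.

At the target, deform $\Gamma$ linearly to $I$. The hypotheses persist along this path, so no eigenvalue crosses the imaginary axis. For $\Gamma=I$, the positive definite form $\dot x^TJ\dot x+x^THx+\xi^TA\xi$ is nonincreasing. The linearization at the target is therefore Hurwitz along the whole path. ∎

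**Theorem 2.** *Assume A2.*

1. *Assume A3, and suppose that $\Lambda_iA_i\ne A_i\Lambda_i$ for some $i$. Let $R_d$ be such that no $b_i^d$ is orthogonal to a principal axis. For every $\rho$ outside a proper algebraic set, there is a trajectory along which $|J\omega(t)|/t$ has a positive limit.*
2. *Let $e_3$ be the major or the minor axis, with $\nu^2\ne1/4$. Suppose that $W_\beta\ge\varepsilon I$, where $0<\varepsilon\le1$. For any $\rho$, $R_d$ and $\varrho>0$, there are $c,C>0$ such that every trajectory with*
$$|\hat b(0)|\le\varrho,\qquad|\omega(0)|\ge C/\varepsilon,\qquad\angle(\omega(0),e_3)\le c\varepsilon$$
*satisfies $|\omega(t)|\ge c\varepsilon t$ for all $t\geq 0$. The constants are independent of $\varepsilon$ and uniform over compact sets of gains.*

*Proof.* For Item 1, choose as $e_3$ a principal axis along which some $k_i$ has a nonzero component. Lemma 3 provides $\ell_*$ and $g_*\ne0$.

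If $g_*<0$, turn the body frame by a half-turn about $e_1$, which reverses $e_3$. The same circle of physical attitudes is now labelled $-\ell_*$. Its mean inertial torque is unchanged and equals $(-g_*)(-\ell_*)$. We may therefore assume $g_*>0$, and Lemma 4 applies.

For Item 2, we construct an invariant region for (4). The state $\hat b$ remains in a fixed compact set, so the estimates below are uniform for large $h$ and small $y$.

We first remove the forced oscillation of $y$. Expand $Y=Y_0+Y_1y+O(|y|^2)$, with coefficients depending on $(P,\hat b)$. Any smooth function $\phi(P,\hat b)$ satisfies
$$\dot\phi=\frac h{J_3}\varpi\,\partial_3\phi+D_{\hat b}\phi\,A\big(b(P)-\hat b\big)+O(|y|+h^{-1}). \tag{13}$$
Solve
$$(\partial_3-N)\phi_1=J_3Y_0,\qquad(\partial_3-N)\phi_2=-J_3D_{\hat b}\phi_1\,A\big(b(P)-\hat b\big),$$
and set $p=y-h^{-2}\phi_1-h^{-3}\phi_2$. Equations (4) and (13) give
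$$\dot p=\frac h{J_3}\mu_3Np+\frac1h\big[Y_1p+O(|p|^2+h^{-2})\big].$$

We next average the linear term. After a constant linear change of coordinates, we may regard $p$ as a complex number with $Np=i\nu p$. Then
$$2\operatorname{Re}(\bar p\,Y_1p)=(\operatorname{tr}Y_1)|p|^2+\operatorname{Re}(\chi p^2)$$
for a smooth function $\chi(P,\hat b)$. Since $2\nu\notin\mathbb Z$, we can solve
$$\partial_3a_0=\operatorname{tr}Y_1-\langle\operatorname{tr}Y_1\rangle,\qquad(\partial_3+2i\nu)a_2=\chi.$$
By (6), we can also solve $\partial_3\psi=J_3(\tau_3|_{y=0}-g)$. Define
$$Q=|p|^2-\frac{J_3}{h^2}\big(a_0|p|^2+\operatorname{Re}(a_2p^2)\big),\qquad\tilde h=h-\frac\psi h .$$
Differentiating with (13) and using (6), we obtain
$$h\dot Q=(g-\operatorname{tr}W_\beta)|p|^2+O\Big(|p|^3+\frac{|p|^2}h+\frac{|p|}{h^2}\Big),\qquad \dot{\tilde h}=g+O\Big(|p|+\frac1h\Big). \tag{14}$$

The hypothesis gives $g\ge\varepsilon$ and $g-\operatorname{tr}W_\beta\le-2\varepsilon$. For small $\delta>0$, consider the region
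$$Q\le\delta^2\varepsilon^2,\qquad\tilde h\ge1/(\delta\varepsilon).$$
There $|p|+1/h=O(\delta\varepsilon)$, so $\dot{\tilde h}\ge\varepsilon/2$. On the face $Q=\delta^2\varepsilon^2$, we have
$$h\dot Q\le-\delta^2\varepsilon^3+C\delta^3\varepsilon^3<0.$$
The region is thus positively invariant, with $\delta$ independent of $\varepsilon$. Since $p-y=O(h^{-2})$, it contains the stated initial conditions for suitable $c$ and $C$. The bound on $\dot{\tilde h}$ gives the growth of $|\omega|$. ∎

**Theorem 3.** *Suppose that either (i) $n=2$, or (ii) $A_1=\dots=A_n=aI$.*

1. *Fix a body, which in case (i) satisfies A2. The gains are safe for it if and only if each $\Lambda_i$ commutes with $A_i$ and $M(R)\ge0$ for all $R$.*
2. *The gains are stabilizing if and only if each $\Lambda_i$ commutes with $A_i$ and $M(R)>0$ for all $R$.*

*In case (i), these conditions on $M$ are equivalent to $\Lambda_1,\Lambda_2\ge0$ and to $\Lambda_1,\Lambda_2>0$ respectively.*

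*Proof.* If $n=2$, then $b_2^TMb_2=(b_1\times b_2)^T\Lambda_1(b_1\times b_2)$, and $b_1\times b_2$ takes every direction as $R$ varies. The same argument applies to $\Lambda_2$, which proves the last assertion. In both cases, sufficiency now follows from Theorem 1.

Conversely, let the gains be safe or stabilizing. Commutation is automatic in case (ii). In case (i) it follows from Item 1 of Theorem 2, where $\rho$ can also be chosen to satisfy (GEN).

Suppose that $M(R_d)$ has a negative eigenvalue for some $R_d$. At the target, (12) gives $Z(s)-H=sM(R_d)+O(s^2)$, which does not depend on $\rho$. Fix a small $s>0$ at which this symmetric matrix has a negative eigenvalue. Then scale $\rho$ down, which preserves (GEN), until $Z(s)$ also has one. Now $Z$ is singular at a larger real value of $s$, so the target is unstable. Hence $M\ge0$, and Item 1 is proved.

For Item 2, it remains to exclude $M(R_d)v=0$ with $v\ne0$. In case (ii), the last term of (12) is a multiple of $M$, so it annihilates $v$. It does so in case (i) as well, because $\Gamma\ge0$ implies $\Gamma Bv=0$. For the body with $J=H$, we get $Z(i)v=0$. This contradicts exponential stability. ∎

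## V. Control Gains Tuning and Examples

### A. Tolerance on the gains

Implemented gains may commute only approximately. Fix $J$, $R_d$, a vector $\rho$ satisfying (GEN), and $\varrho>0$. Define the *capture rate* $\Omega_c$ as the supremum of the numbers $\Omega$ such that almost every trajectory with $|\hat b(0)|\le\varrho$ and $|\omega(0)|\le\Omega$ converges to the target.

**Theorem 4.** *Fix positive definite commuting gains $(\Lambda_i^0,A_i^0)$. Let $(\Lambda_i,A_i)$ be within distance $\varepsilon$ of them, where $\varepsilon>0$ is small enough.*

1. *One has $\Omega_c\ge c/\varepsilon$.*
2. *Assume A2, and let $e_3$ be the major or the minor axis, with $\nu^2\ne1/4$. If $W_\beta\ge\gamma\varepsilon I$ for a fixed $\gamma>0$, then $\Omega_c\le C/\varepsilon$.*

*The constants depend neither on $\varepsilon$ nor on the perturbed gains.*

*Proof.* Item 2 follows from Item 2 of Theorem 2, whose initial conditions form a set of positive measure.

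For Item 1, note that $\xi$ and $\tau$ are uniformly bounded. Let $K^0$ be the nominal value of $K$, and put $d=1+\omega^TJ\omega$. Define
$$V_0=\tfrac12\omega^TJ\omega+U+\tfrac12\xi^TK^0\xi,\qquad V_1=-\frac{\xi^TB\omega}d,\qquad V_2=-\frac{z_\rho^TJ\omega}d.$$
The quantities $x_1=|\xi|$, $x_2=|\omega|/\sqrt d$ and $x_3=|z_\rho|/\sqrt d$ are bounded. We also have
$$\dot d=2\omega^T\tau,\qquad|\dot B|+|\dot z_\rho|\le C|\omega|,\qquad|\dot\omega|\le C(|\omega|^2+|z_\rho|+|\xi|).$$
For small $\varepsilon$, equations (1) and (3) then give
$$\begin{aligned}\dot V_0&\le-cx_1^2+C\varepsilon\sqrt d\,x_1x_2,\\ \dot V_1&\le-cx_2^2+Cx_1(x_1+x_2+x_3),\\ \dot V_2&\le-x_3^2+Cx_2^2+Cx_1x_3.\end{aligned}$$
Set $V=V_0+\delta_1(V_1+\delta_2V_2)$. Choosing first $\delta_2$ and then $\delta_1$ small, we get
$$\dot V\le-(c-C\varepsilon\sqrt d)(x_1^2+x_2^2+x_3^2).$$
There is therefore $c_1>0$ such that $\dot V\le-c(x_1^2+x_2^2+x_3^2)$ as long as $\sqrt d\le c_1/\varepsilon$.

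The difference $V-d/2$ is bounded independently of $\varepsilon$. Hence, for small $\varepsilon$, a trajectory with $\sqrt{d(0)}\le c_1/(2\varepsilon)$ never leaves this region. By Barbalat's lemma, $\xi$, $\omega$ and $z_\rho$ tend to zero, so the trajectory converges to one of the four equilibria.

These equilibria do not depend on the gains, and they are hyperbolic for the nominal gains by the proof of Theorem 1. For small $\varepsilon$, the three undesired ones therefore still attract only a null set. ∎

### B. Examples

**Remark 1 (Indefinite gains).** Take three orthonormal vectors, which can be formed from two measurements as in [5], and let $A_i=aI$. Given any symmetric $D>0$, choose
$$\Lambda_1=\Lambda_2=\Lambda_3=\Lambda=\tfrac12(\operatorname{tr}D)I-D.$$
Then $M(R)=(\operatorname{tr}\Lambda)I-\Lambda=D$ at every attitude. By Theorem 3, these gains are stabilizing for every $a>0$. Thus any constant damping matrix can be assigned.

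For example, $D=\operatorname{diag}(1,1,4)$ gives $\Lambda=\operatorname{diag}(2,2,-1)$, for which the filter is not passive. No positive semidefinite gains $\Lambda_i$ produce this $D$, whatever the vectors. Indeed, the mean of $M$ over $SO(3)$ is $\frac13\sum_i|r_i|^2\big((\operatorname{tr}\Lambda_i)I-\Lambda_i\big)$. If all $\Lambda_i\ge0$, its eigenvalues satisfy the triangle inequalities.

**Remark 2 (Non-commuting gains).** Take $n=2$ and $J=\operatorname{diag}(2,3,4)$, so that $\nu^2=1/3$. For $0<\varphi<\pi/2$, let
$$\Lambda_i=\operatorname{diag}(1,2,3),\qquad A_i=e^{-\varphi S(e_3)}\Lambda_i^2e^{\varphi S(e_3)}.$$
Then $\beta_1=\beta_2=\frac34\sin2\varphi$, so $W_\beta>0$. For every $\rho$ and $R_d$, an open set of trajectories is unbounded. Under (GEN), Theorem 4 shows that the capture rate has exact order $1/\varphi$ as $\varphi\to0$.

The arXiv version of [1] prescribes $A_i=R_d^TP_i(\Lambda_i)R_d$, with $P_i$ a quadratic polynomial that is positive on $(0,\infty)$. Our example has this form, with $P_i(x)=x^2$ and $R_d=e^{\varphi S(e_3)}$. Theorem 1 of [1] therefore fails as printed for such targets. The cause is the change of variables leading to its equation (24), in which $\Gamma$ should also be conjugated by $R_d$. The choice $A_i=P_i(\Lambda_i)$ restores almost global stability. The simulations in [1] use $R_d=I$ and are unaffected.

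## VI. Conclusions

The two gain hypotheses of [1] play different roles. A commutator creates a nonconservative torque that persists at high spin rates. For the bodies and vectors covered by A2 and A3, it generically destroys global boundedness, however small it is. Positivity of the damping gains is needed with two vectors. With a common pole, only positivity of $M$ is needed, and three vectors then allow indefinite gains.

Three questions remain open. For three or more vectors with different poles, we do not have a necessary and sufficient condition. The necessity of commutation for a fixed body is not proved when that body is symmetric or flat. Outside the hypotheses of Item 2 of Theorem 2, we do not know whether the unbounded trajectories have positive measure.
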